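# Delay Tolerance of Bearing-Based Formation Maneuver Control via Phase Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether the acceleration-feedback law of Zhao and Zelazo for bearing-based formation maneuvering tolerates communication delay. Positions and velocities are sensed without delay, while neighbor accelerations arrive with constant delays that may differ between the two directions of a link. We prove that the delay margin is positive if and only if the target formation has a geometric property that we call phase rigidity. Without it, exponential stability fails for all feedback gains and almost all delays, however small. In every dimension $d\ge2$, this happens on an open set of infinitesimally bearing rigid formations. Testing phase rigidity is a semidefinite feasibility problem in the plane and is NP-hard for $d\ge3$. Among $(2,3)$-sparse graphs, we characterize those that are phase rigid at almost every configuration in the plane. With at least two leaders, 12-connectivity gives phase rigidity almost everywhere in every dimension, whereas 11-connectivity does not suffice in the plane.

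## I. Introduction

Bearings do not change when a formation translates or scales, so a few leaders can steer both motions. Zhao and Zelazo [1] used this fact to design a law that tracks arbitrary leader accelerations whenever the bearings and leaders determine the target formation uniquely. Uniqueness is well understood. It follows from infinitesimal bearing rigidity with any two leaders [2], [3], and Laman graphs are generically bearing rigid in every dimension [4].

In this law, each follower computes its acceleration from the current accelerations of its neighbors. The idea comes from consensus tracking [5] and also appears in affine formation control [6]. Since neighboring followers wait for each other, the law contains an algebraic loop. An implementation has to use slightly outdated values, and the closed loop then becomes a neutral delay system.

Delays in scalar-weighted consensus, including neutral models, have been analyzed in [7], [8]. Neutral systems in general can be sensitive to arbitrarily small changes of the delays. The Hale–Silkowski criterion detects this sensitivity through a spectral radius maximized over independent phases [9], [10], and problems of this kind are NP-hard in general [11]. These results do not say which formations are affected. To our knowledge, that question has not been asked.

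This paper makes three contributions. Firstly, for constant delays on the accelerations, we show that the delay margin is positive exactly for phase rigid formations, and we bound it explicitly. We also construct open sets of bearing rigid formations with zero margin. Secondly, we show that in the plane the obstructions are the positive semidefinite motions of Whiteley's $C_2^1$-cofactor matrix [12], an object from spline theory. This gives a convex test, while the problem is NP-hard for $d\ge3$. Thirdly, we give an exact graph condition for $(2,3)$-sparse graphs in the plane and determine the connectivity that is needed for general graphs there. The sufficiency of 12-connectivity rests on a theorem of Clinch, Jackson, and Tanigawa [13].

Section II formulates the problem, and Section III analyzes stability. Section IV considers how to test a given formation. Section V derives the graph conditions, and Section VI concludes.

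## II. The Delayed Maneuver Control Problem and Phase Rigidity

Consider an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with a set $\mathcal V_\ell$ of at least two leaders and a set $\mathcal V_f$ of $n_f$ followers. A configuration assigns distinct points $p_i\in\mathbb R^d$, $d\ge2$, to the agents. The target configuration has constant unit bearings $g_{ij}$, and $P_{ij}=I_d-g_{ij}g_{ij}^T$. Let $K_i=\sum_{j\in\mathcal N_i}P_{ij}$, where $\mathcal N_i$ is the neighbor set, and let $K=\mathrm{diag}(K_i)_{i\in\mathcal V_f}$.

Given a complex number $z_{ij}$ for each ordered pair of adjacent followers, let $A(z)$ have blocks $z_{ij}P_{ij}$ at these pairs and zero blocks elsewhere. The follower block of the bearing Laplacian is $\mathcal B_{ff}=K-A(\mathbf 1)$. The target formation is *unique* if and only if $\mathcal B_{ff}\succ0$ [1]. Equivalently, the equations $P_{ij}(x_i-x_j)=0$ on the edges, with $x_i=0$ at the leaders, have only the zero solution. In that case $K\succ0$, and we put $\mu=\lambda_{\min}(K^{-1}\mathcal B_{ff})>0$.

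### A. Maneuver Control with Delayed Accelerations

Each follower obeys $\dot p_i=v_i$, $\dot v_i=u_i$, with

$$
u_i(t)=-K_i^{-1}\sum_{j\in\mathcal N_i}P_{ij}\big[k_p(p_i-p_j)(t)+k_v(v_i-v_j)(t)-\gamma\,\dot v_j(t-\tau_{ij})\big]. \tag{1}
$$

Here $k_p,k_v,\gamma>0$, and the delays $\tau_{ij}>0$ are constant, with maximum $\bar\tau$. We do not require $\tau_{ij}=\tau_{ji}$. The law of [1] has $\gamma=1$ and no delay. The parameter $\gamma$ models a gain error in the loop.

Let $p^*(t)$ be the moving target. Since $\sum_jP_{ij}(p_i^*-p_j^*)\equiv0$, the error $\delta=p_f-p_f^*$ satisfies a linear neutral equation. Its forcing term at follower $i$ is $\sum_jP_{ij}[\gamma\ddot p_j^*(t-\tau_{ij})-\ddot p_j^*(t)]$, and its characteristic matrix is

$$
\Delta(s)=s^2\big(K-\gamma A(e^{-s\tau})\big)+(k_vs+k_p)\mathcal B_{ff}.
$$

Operations on $z$ and $\tau$ are entrywise. The unforced equation is exponentially stable if and only if

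$$
\alpha(\tau)\triangleq\sup\{\operatorname{Re}s:\det\Delta(s)=0\}<0
$$

(see [10, Ch. 1]). The *delay margin* is the supremum of all $T\ge0$ such that $\alpha(\tau)<0$ whenever $\bar\tau<T$.

**Problem 1.** For $\gamma=1$, determine which unique target formations have a positive delay margin.

### B. Phase Rigidity and the Loop Gain

**Definition 1 (Phase Rigidity).** A *phase motion* is a family $x_i\in\mathbb C^d$, zero at the leaders, such that for each edge

$$
P_{ij}x_i=z_{ij}P_{ij}x_j\quad\text{for some } z_{ij}\in\mathbb C \text{ with } |z_{ij}|=1. \tag{2}
$$

The formation is *phase rigid* if its only phase motion is zero.

Suppose follower $i$ travels around the ellipse $\operatorname{Re}(x_ie^{\mathrm it})$. Condition (2) says that the two ends of an edge, viewed along that edge, perform the same oscillation up to a time shift. Taking all $z_{ij}=1$ shows that phase rigidity implies uniqueness.

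For a unique formation, define the *loop gain*

$$
\rho=\max_{x\in\mathbb C^{dn_f}\setminus\{0\}}\frac{\sum_{(i,j)}|x_i^HP_{ij}x_j|}{x^HKx},
$$

where the sum runs over ordered pairs of adjacent followers.

**Lemma 1.** The loop gain has the following properties.

(a) $|x^HA(z)x|\le\rho\,\max|z_{ij}|\;x^HKx$ for all $x$ and $z$.

(b) There are $x\neq0$ and $z$ with $|z_{ij}|=1$ such that $A(z)$ is Hermitian and $A(z)x=\rho Kx$.

(c) $\rho\le1$, and $\rho<1$ if and only if the formation is phase rigid.

*Proof.* Part (a) is the triangle inequality. For (b), take a maximizer $x$ and choose unit numbers $z_{ij}=\bar z_{ji}$ with $z_{ij}x_i^HP_{ij}x_j\ge0$. By (a), $x$ maximizes the Rayleigh quotient $x^HA(z)x/x^HKx$, so it is an eigenvector. Part (c) follows from the identity

$$
x^HKx-\sum_{(i,j)}|x_i^HP_{ij}x_j|=\sum_{\{i,j\}\in\mathcal E}\min_{|z|=1}\|P_{ij}(x_i-zx_j)\|^2,
$$

where $x$ is extended by zero to the leaders. ∎

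In scalar-weighted consensus, $P_{ij}$ is replaced by $I_d$. Condition (2) then gives $\|x_i\|=\|x_j\|$, and a path to a leader forces $x_i=0$. The difficulty studied below therefore comes from the rank deficiency of the projections.

## III. Stability of the Control Law under Delay

### A. The Delay Margin

**Theorem 1 (Delay Margin).** Suppose the target formation is unique.

(a) If $\gamma\rho<1$, then $\alpha(\tau)<0$ whenever

$$
\gamma\rho\,k_p\bar\tau<(1-\gamma\rho)k_v\qquad\text{or}\qquad \mu k_v^2\ge2k_p .
$$

(b) If $\gamma\rho\ge1$ and the delays are rationally independent, then $\alpha(\tau)\ge0$ for all $k_p,k_v$. If $\gamma\rho>1$, there is also $\sigma_0>0$, independent of $k_p,k_v$, such that $\alpha(\varepsilon\tau)\ge\sigma_0/\varepsilon$ for all $\varepsilon>0$.

(c) If $\gamma\rho=1$, there is a constant $C$ with the following property. Whenever $k_p>Ck_v^2$ and $h_0>0$, there are delays, all arbitrarily close to $h_0$, for which $\alpha(\tau)>0$.

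In particular, for $\gamma=1$, the delay margin is positive if and only if the formation is phase rigid.

*Proof.* (a) Suppose $\Delta(s)x=0$ with $x^HKx=1$. Then $s\ne0$. Put $b=x^H\mathcal B_{ff}x\ge\mu$ and $m=1-\gamma x^HA(e^{-s\tau})x$, so that

$$
m=-b\,(k_v/s+k_p/s^2). \tag{3}
$$

Assume $s=\sigma+\mathrm i\omega$ with $\sigma\ge0$. Then (3) gives

$$
\operatorname{Re}m\le bk_p\omega^2/|s|^4,\qquad |\operatorname{Im}m|\ge bk_v|\omega|/|s|^2. \tag{4}
$$

Lemma 1(a) gives $|m-1|\le\gamma\rho$. Since $x^HA(\mathbf 1)x$ is real and $|e^{-s\tau_{ij}}-1|\le|s|\bar\tau$, it also gives $|\operatorname{Im}m|\le\gamma\rho\bar\tau|s|$. Hence

$$
1-\gamma\rho\le\operatorname{Re}m\le\frac{k_p|\operatorname{Im}m|}{k_v|s|}\le\frac{\gamma\rho\,k_p\bar\tau}{k_v}.
$$

Moreover, $|m-1|<1$ means $|m|^2<2\operatorname{Re}m$, which with (4) yields $bk_v^2<2k_p$. Thus either hypothesis excludes roots with $\sigma\ge0$.

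Now choose $\varepsilon>0$ with $\gamma\rho e^{\varepsilon\bar\tau}<1$. On $\operatorname{Re}s\ge-\varepsilon$, the number $m$ is bounded away from zero. By (3), the roots in this half-plane are bounded, so there are finitely many. Therefore $\alpha(\tau)<0$.

(b) Take $z$ from Lemma 1(b). The spectral radius of $\gamma K^{-1}A(ze^{-\sigma\tau})$ is at least $\gamma\rho$ at $\sigma=0$ and tends to zero as $\sigma\to\infty$. It therefore equals one at some $\sigma_0\ge0$, and $\sigma_0>0$ if $\gamma\rho>1$. After multiplying all $z_{ij}$ by a common unit number, we may assume that

$$
f(s)=\det\big(K-\gamma A(ze^{-s\tau})\big)
$$

vanishes at $\sigma_0$. Note that $f\not\equiv0$, because $f(s)\to\det K$ as $s\to+\infty$.

Kronecker's theorem provides $\omega_k\to\infty$ with $e^{-\mathrm i\omega_k\tau}\to z$. The functions $\det[(s+\mathrm i\omega_k)^{-2}\Delta(s+\mathrm i\omega_k)]$ then converge to $f$ locally uniformly. By Hurwitz's theorem, $\alpha(\tau)\ge\sigma_0$. Replacing $\tau$ by $\varepsilon\tau$ replaces $\sigma_0$ by $\sigma_0/\varepsilon$.

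(c) Take $z$ from Lemma 1(b) and put $A_0=\gamma A(z)$. For small real $\beta$, the matrix $(K-\beta\mathcal B_{ff})^{-1}A_0$ is similar to a Hermitian matrix depending analytically on $\beta$. By Rellich's theorem [14, Ch. II], it has a real analytic eigenvalue $\lambda(\beta)$ with $\lambda(0)=1$. If $y$ is the corresponding eigenvector at $\beta=0$, then $\lambda'(0)=y^H\mathcal B_{ff}y/y^HKy>0$. This eigenvalue extends to small complex $\beta$, and

$$
\log\lambda(\beta)=c_1\beta+c_2\beta^2+O(\beta^3),\qquad c_1>0,\quad c_2\in\mathbb R .
$$

Let $\beta(s)=-k_v/s-k_p/s^2$ and $C=\max\{c_2/c_1,0\}$. If $k_p>Ck_v^2$, then for large $\omega$,

$$
\log|\lambda(\beta(\mathrm i\omega))|=(c_1k_p-c_2k_v^2)\omega^{-2}+O(\omega^{-3})>0 .
$$

Write $z_{ij}=e^{-\mathrm i\theta_{ij}}$ with $0\le\theta_{ij}<2\pi$. For $s=\sigma+\mathrm i\omega$ with $0\le\sigma\le1$, define

$$
M(\sigma)=\gamma\big(K-\beta(s)\mathcal B_{ff}\big)^{-1}A(e^{-s\theta/\omega}).
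$$

Let $\kappa(\sigma)$ be a continuous eigenvalue of $M(\sigma)$ starting at $\lambda(\beta(\mathrm i\omega))$. As $\omega\to\infty$, $M(\sigma)\to K^{-1}A_0$ uniformly, and hence $\kappa(\sigma)\to1$ uniformly. Consequently,

$$
h(\sigma)=\frac{\arg\kappa(\sigma)+2\pi\lceil h_0\omega/2\pi\rceil}{\omega}\to h_0
$$

uniformly. For large $\omega$, the function $\log|\kappa(\sigma)|-\sigma h(\sigma)$ is positive at $0$ and negative at $1$. At a zero $\sigma\in(0,1)$ we have $\kappa(\sigma)=e^{sh(\sigma)}$. This $s$ is a characteristic root for the delays $\tau_{ij}=h(\sigma)+\theta_{ij}/\omega$.

The last assertion follows from (a), (b), and Lemma 1(c). ∎

For $\gamma=1$ and $\mu k_v^2\ge2k_p$, the margin is thus either zero or infinite, and the geometry decides which. Without phase rigidity, any excess gain $\gamma>1$ produces a divergence that becomes faster as the delays shrink. Choosing $\gamma<1$ restores a positive margin but gives up exact tracking of accelerating leaders.

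**Remark 1.** Reweighting the loop does not help. Consider any law

$$
u_i=\sum_{j\in\mathcal N_i}F_{ij}\dot v_j(t-\tau_{ij})+(\text{static linear position and velocity feedback}),
$$

with $F_{ij}g_{ij}=0$ and $\sum_jF_{ij}=I_d$. This class includes laws that use some links in only one direction. Since $F_{ij}=F_{ij}P_{ij}$, a phase motion satisfies $x_i=\sum_jz_{ij}F_{ij}x_j$. The proof of (b) then shows that a nonzero phase motion gives zero margin for every such law.

### B. Bearing Rigid Formations with Zero Margin

We first record how a path transmits condition (2). For a real subspace $D$, let $D_{\mathbb C}$ be its complex span.

**Lemma 2.** Let agents $i,j$ be joined by a path whose inner vertices are followers of degree two. Suppose its edge vectors form a basis of $D$. Given $x_i,x_j$, condition (2) can be satisfied along the path if and only if $x_i-zx_j\in D_{\mathbb C}$ for some $|z|=1$. If all phases on the path equal one, then $z=1$. If $x_i=x_j=0$, all inner values vanish.

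*Proof.* Multiplying the inner values by unit numbers moves all phases to the last edge. The conditions then express $x_i-zx_j$ as a combination of the edge vectors, and such an expression is unique. ∎

**Theorem 2 (Zero Margin on an Open Set).** For every $d\ge2$, there is a graph with two leaders and a nonempty open set of configurations in $\mathbb R^d$ that are infinitesimally bearing rigid and unique, but not phase rigid.

*Proof.* First let $d=2$. Take leaders $p_1=(3,-1)$, $p_2=(2,2)$ and followers

$$
p_3=(1,1),\quad p_4=(1,0),\quad p_5=(0,1),\quad p_6=(0,0).
$$

The edges are $12,13,24,25,34,35,36,46,56$. The edges to the leaders give

$$
x_3=t_3(1,-1),\qquad x_4=t_4(1,2),\qquad x_5=t_5(2,1).
$$

Edges $34$ and $35$ give $|t_4|=|t_5|=|t_3|$. With $x_6=(\xi,\eta)$, the remaining conditions are

$$
|\xi|=|\eta|=|\xi-\eta|=2|t_3|. \tag{5}
$$

An equilateral triangle in $\mathbb C$ solves (5) with $t_3=1$. Real solutions have $t_3=0$ and hence vanish, so the formation is unique.

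For $d\ge3$, put this formation in $\mathbb R^2\times\{0\}$. Replace each follower edge $ij$ by a path of $d-1$ edges spanning the hyperplane $\operatorname{span}\{p_i-p_j,e_3,\dots,e_d\}$. Also join agent 6 to leader 1 by a two-edge path spanning $\mathbb R^2\times\{0\}$. By Lemma 2, the conditions reduce to (5) again.

Now perturb the configuration. The values $x_3,x_4,x_5$ remain confined to lines, and $x_6$ to a plane. The moduli $|t_4|,|t_5|$ remain positive multiples of $|t_3|$. The other three conditions prescribe the moduli of three pairwise independent real functionals of $x_6$, which can be scaled to $\xi,\eta,\xi-\eta$. They read

$$
(|\xi|,|\eta|,|\xi-\eta|)=|t_3|\,(a_1,a_2,a_3),
$$

with each $a_k$ close to $2$. The strict triangle inequalities persist. Hence nonzero complex solutions exist and nonzero real ones do not.

Finally, an infinitesimal bearing motion agrees on the edge $12$ with a translation and scaling. The difference vanishes by uniqueness, so the formation is infinitesimally bearing rigid. ∎

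The six-agent example is a Laman formation. It becomes phase rigid if agents 3 and 6 are the leaders, since (2) then forces $x_4,x_5,x_2,x_1$ to vanish in turn. Unlike uniqueness, delay tolerance of a bearing rigid formation therefore depends on which two agents lead.

The example also shows why a model with one common delay misses the effect. It has no nonzero real phase motion, so $K^{-1}A(\mathbf 1)$ has spectral radius below one. For equal delays, the proof of Theorem 1(a) applies with this radius in place of $\rho$.

## IV. Testing Phase Rigidity

### A. Formations in the Plane

Let $\nu_{ij}$ be a nonzero normal to edge $ij$, and let $\mathbb S^k$ be the space of real symmetric $k\times k$ matrices. The next proof uses the lifting familiar from phase retrieval [15], which is exact here.

**Theorem 3 (Convex Test).** For $d=2$, the following are equivalent.

(a) The formation is phase rigid.

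(b) The only positive semidefinite matrices $X_i\in\mathbb S^2$ that vanish at the leaders and satisfy

$$
\nu_{ij}^T(X_i-X_j)\nu_{ij}=0\quad\text{for every edge} \tag{6}
$$

are $X_i=0$.

(c) There are real edge flows $f_{ij}=-f_{ji}$ such that $\sum_{j\in\mathcal N_i}f_{ij}P_{ij}\succ0$ at every follower.

*Proof.* In the plane, (2) is equivalent to $|\nu_{ij}^Tx_i|=|\nu_{ij}^Tx_j|$. This is (6) for $X_i=\operatorname{Re}(x_ix_i^H)$. Every positive semidefinite $2\times2$ matrix equals $aa^T+bb^T$ for some real $a,b$, and so arises from $x=a+\mathrm ib$. Hence (a) and (b) are equivalent.

The families $(\sum_jf_{ij}P_{ij})_{i\in\mathcal V_f}$ form the orthogonal complement of the solution space of (6). By separation, a subspace meets the product of positive semidefinite cones only at zero if and only if its complement meets the interior of that product. This proves the equivalence of (b) and (c). ∎

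Each follower can verify its part of the certificate (c) locally. If $p_i-p_j=(a,b)$, the coefficients in (6) are $(b^2,-2ab,a^2)$. Up to scaling and reordering columns, (6) is therefore the $C_2^1$-cofactor system [12]. It has three unknowns per agent, whereas uniqueness involves two.

### B. Formations in Higher Dimensions

**Theorem 4 (Hardness).** For every fixed $d\ge3$, it is NP-hard to decide whether a unique formation with two leaders and rational coordinates has a nonzero phase motion.

*Proof.* We reduce from PARTITION: given positive integers $w_1,\dots,w_N$, decide whether $\sum_k\pm w_k=0$ for some signs. First let $d=3$ and allow many leaders. By Lemma 2, we can confine any $x_i$ to a prescribed complexified line or plane by joining $i$ to a new leader with a path of one or two edges.

Create followers $1,\dots,N$ and write $x_k=(t_k,a_k,S_k)$. We attach two kinds of subgraphs.

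*Comparison.* Let $\nu,\nu'\perp e_3$ and $\nu^Th=\nu'^Th=1$. Add a follower $u$ with $p_u-p_k\parallel e_3$, and confine $x_u$ to $\mathbb Ch$. Join $u$ to $k$ by two two-edge paths spanning $\nu^\perp$ and $\nu'^\perp$. By Lemma 2, this imposes exactly $|\nu^Tx_k|=|\nu'^Tx_k|$. For every $k$, use this construction with

$$
(\nu,\nu',h)=(e_1,\,e_2,\,e_1+e_2)\quad\text{and}\quad(e_2+e_1,\,e_2-e_1,\,e_2).
$$

The conditions $|a_k|=|t_k|$ and $|a_k+t_k|=|a_k-t_k|$ are equivalent to $a_k=\pm\mathrm it_k$.

*Addition.* For $k<N$, add a path $k,u,v,k+1$, and confine $x_u,x_v$ to $(e_2^\perp)_{\mathbb C}$. Make its first edge parallel to $(0,1,-w_k)$, its second not parallel to $e_2^\perp$, and its third parallel to $e_2$. This imposes exactly

$$
(t_{k+1},S_{k+1})=z_k\,(t_k,\,S_k+w_ka_k)\quad\text{for some }|z_k|=1 .
$$

Finally, confine $x_1$ to the plane $S_1=0$ and $x_N$ to the plane $S_N+w_Na_N=0$.

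Multiplying the $x_k$ by unit numbers, we may assume all $z_k=1$. Then all $t_k$ have a common value $t$, and the conditions reduce to $t\sum_k\pm w_k=0$. If $t=0$, the whole motion vanishes. A nonzero phase motion therefore exists exactly when the instance is solvable.

If all edge phases equal one, the comparisons give $a_k=t_k$ and $a_k+t_k=a_k-t_k$. Hence $t_k=0$ and the motion vanishes, so the formation is unique.

Turn each leader into a follower joined to two new common leaders that are not collinear with it. Its value is still forced to be zero. The number of agents is $O(N)$, and each placement only has to avoid polynomially many coincidences. Rational coordinates of polynomial length therefore suffice.

For $d>3$, use the same formation in $\mathbb R^3\times\{0\}$. Each additional coordinate of a phase motion has constant modulus along edges, and hence vanishes. ∎

## V. Graph Conditions for Phase Rigidity

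In Sections V-A and V-B, we take $d=2$ and delete the edges between leaders, which impose no condition. Let $e(S)$ count the edges inside $S$, and let $e(S,Z)$ count the edges between disjoint sets $S$ and $Z$. Two auxiliary lemmas are given in the appendix.

### A. Sparse Graphs

A graph is *$(2,3)$-sparse* if $e(S)\le2|S|-3$ whenever $|S|\ge2$. This class consists of the Laman graphs and their subgraphs. Define

$$
\psi_Z(S)=e(S)+2e(S,Z)-3|S|.
$$

**Definition 2 (Loose Set).** A nonempty set $U\subseteq\mathcal V_f$ is *loose* if $\psi_{\mathcal V\setminus U}(S)<0$ for every nonempty $S\subseteq U$.

We call an edge leaving $U$ an *anchor*. An anchor counts twice for the following reason. If $X_j=0$ and $X_i\succeq0$, then (6) gives the two conditions $X_i\nu_{ij}=0$. Equivalently, $X_i\in\mathbb Rg_{ij}g_{ij}^T$.

**Theorem 5 (Sparse Graphs).** Let $\mathcal G$ be $(2,3)$-sparse and $d=2$.

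(a) If there is no loose set, almost every configuration is phase rigid.

(b) If there is a loose set, a nonempty open set of configurations is not phase rigid.

*Proof.* By Lemma 5, we may treat the edge directions as independent variables. Given $U$, write $a(S)=e(S,\mathcal V\setminus U)$. Put $\Lambda_i=\mathbb S^2$ if $i\in U$ has no anchor, and $\Lambda_i=\mathbb Rgg^T$ if it has exactly one, with direction $g$. The functionals $X\mapsto\nu^TX\nu$ with $\nu=(1,s)$ span the dual of $\mathbb S^2$.

(a) Fix generic directions. Suppose a nonzero positive semidefinite solution of (6) has support $U\subseteq\mathcal V_f$. Since $U$ is not loose, there is a minimal nonempty $S\subseteq U$ with $e(S)+2a(S)\ge3|S|$.

If $S=\{i\}$, then $i$ has two nonparallel anchors and $X_i=0$, a contradiction. Otherwise, minimality shows that each vertex of $S$ has at most one anchor. Keep exactly

$$
3|S|-2a(S)=\sum_{i\in S}\dim\Lambda_i
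$$

of the edges inside $S$. For $S'\subseteq S$ with $|S'|\ge2$, the right side of (7) in Lemma 4 equals

$$
3|S'|-3\ \text{ if } a(S')\le1,\qquad 3|S'|-2a(S')\ \text{ if } a(S')\ge2 .
$$

Sparsity gives (7) in the first case. Minimality and the choice of retained edges give it in the second.

By Lemma 4, the retained equations (6) form a square system on $\prod_{i\in S}\Lambda_i$ that is nonsingular for some directions. Its determinant is a nonzero polynomial in the slopes. There are finitely many such determinants, so none vanishes for generic directions. Thus $X_i=0$ on $S$, a contradiction.

(b) Let $U$ be loose, so that each of its vertices has at most one anchor. Start with every anchor parallel to $e_1$. For $S\subseteq U$ with $|S|\ge2$, the right side of (7) is now

$$
3|S|-3\ \text{ if } a(S)=0,\qquad 3|S|-2a(S)-1\ \text{ if } a(S)\ge1 .
$$

Sparsity and looseness give (7). Hence, for generic normals $\nu_{ij}=(1,s_{ij})$ on the edges inside $U$, their equations (6) are independent on $\prod_{i\in U}\Lambda_i$.

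Since $e(S)\le2|S|-2$, Lemma 4 with $\mathcal W=\Lambda_i=\mathbb R^2$ also shows that the functionals $\nu_{ij}^T(y_i-y_j)$ on $(\mathbb R^2)^U$ are independent for generic $s_{ij}$. Fix normals with both properties, and look for a solution of the form

$$
X_i=\begin{cases}y_iy_i^T,& i\text{ has an anchor},\\ y_iy_i^T+\varepsilon I_2,&\text{otherwise}.\end{cases}
$$

At $\varepsilon=0$ and $y_i\equiv e_1$, the equations inside $U$ hold. Their derivative with respect to $y$ has rows $2\nu_{ij}^T(\dot y_i-\dot y_j)$ and is surjective. The implicit function theorem gives solutions with $\varepsilon>0$ and $y_i$ arbitrarily close to $e_1$.

Turn the anchor at $i$ to the direction $y_i$, and put $X_i=0$ outside $U$. This solves (6) on all edges. For small $\varepsilon$, the equations inside $U$ are still independent on $\prod\Lambda_i$. Every sufficiently small change of all the directions therefore admits a nearby solution. Such a solution is still positive definite at vertices without an anchor, and a positive multiple of $gg^T$ at the others. Theorem 3 completes the proof. ∎

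Loose sets can be found greedily. Start with $Z=\mathcal V_\ell$. As long as some nonempty $S\subseteq\mathcal V\setminus Z$ has $\psi_Z(S)\ge0$, add an inclusion-minimal such $S$ to $Z$.

**Lemma 3.** For any sequence of choices, this procedure ends with $Z=\mathcal V$ if and only if there is no loose set.

*Proof.* If it ends with $Z\ne\mathcal V$, then $\mathcal V\setminus Z$ is loose. Conversely, let $U$ be loose, and suppose $S$ is the first added set that meets $U$. Since $Z$ and $S\setminus U$ lie outside $U$,

$$
\psi_Z(S)\le\psi_Z(S\setminus U)+\psi_{\mathcal V\setminus U}(S\cap U).
$$

The first term is nonpositive by minimality, and the second is negative. This contradicts $\psi_Z(S)\ge0$. ∎

### B. Graphs with the Fewest Edges

Call $\mathcal G$ *minimal* if it has exactly $2n_f$ edges and its generic configurations in the plane are unique. A Laman graph with two adjacent leaders is an example, once the leader edge is deleted.

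**Theorem 6 (Minimal Graphs).** Let $\mathcal G$ be minimal and $d=2$. Almost every configuration is phase rigid if and only if $\mathcal G$ can be built from the leaders by repeating the following steps:

1. add one follower with two edges to earlier agents;
2. add a cycle of followers, each with one edge to an earlier agent.

Otherwise, the unique configurations contain a nonempty open set with zero delay margin for $\gamma=1$. In both cases, there is a nonempty open set of phase rigid configurations.

*Proof.* At a generic configuration, the $2n_f$ equations $\nu_{ij}^T(x_i-x_j)=0$ in the follower variables are independent. Hence $e(S)+e(S,\mathcal V_\ell)\le2|S|$ for $S\subseteq\mathcal V_f$. Since translations and scaling solve the corresponding equations on any vertex set, $\mathcal G$ is also $(2,3)$-sparse.

Each listed step is a valid step of the greedy procedure. Conversely, suppose the current set $Z$ was built by such steps. It contains $2|Z\setminus\mathcal V_\ell|$ edges, so the next set $S$ satisfies

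$$
e(S)+e(S,Z)\le2|S|,\qquad e(S)+2e(S,Z)\ge3|S|.
$$

If $|S|=1$, this is step 1. Otherwise, each vertex of $S$ has at most one edge to $Z$, and the inequalities force $e(S,Z)=e(S)=|S|$. Thus $S$ contains a cycle. By minimality the cycle covers $S$, and this is step 2. The first two assertions now follow from Lemma 3 and Theorems 1 and 5.

For the last assertion, expand the nonzero determinant of the $2n_f$ equations along the columns of the first coordinates. A nonzero term splits the edges into two forests, each connecting every follower to a leader. Make the edges of one forest vertical and those of the other horizontal. By (2), one coordinate of $x$ has constant modulus along each forest, so $x=0$. By compactness, the same holds for all nearby directions. Lemma 5 gives an open set of configurations with such directions. ∎

For a minimal graph that cannot be built by these steps, both behaviors occur on open sets. Phase rigidity is therefore not a generic property of the graph, in contrast to bearing rigidity.

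### C. Highly Connected Graphs

Lovász and Yemini [16] proved that 6-connected graphs are generically rigid in the plane. Such graphs are generically bearing rigid as well [2]. Delay tolerance requires twice this connectivity.

**Theorem 7 (Connectivity Threshold).**

(a) If $\mathcal G$ is 12-connected and has at least two leaders, then almost every configuration in $\mathbb R^d$ is phase rigid, for every $d\ge2$.

(b) There is an 11-connected graph with two leaders and a nonempty open set of configurations in the plane that are unique but not phase rigid.

*Proof.* For $d=2$, put $J_i=[\,I_2\ \ {-p_i}\,]$ and $\hat p_i=(p_i,1)$. The line through an edge has coordinate vector

$$
l_{ij}=J_i^T\nu_{ij}=J_j^T\nu_{ij}.
$$

Hence $X_i=J_iWJ_i^T$ solves (6) for every $W\in\mathbb S^3$. A nonzero quadratic form on $\mathbb R^3$ cannot vanish on three distinct planes $\hat p_i^\perp$, so these solutions form a six-dimensional space.

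(a) By [13, Theorem 7.2], the generic $C_2^1$-cofactor matrix of a 12-connected graph has rank $3|\mathcal V|-6$. Thus every solution of (6) has the form above.

Let $1$ and $2$ be leaders. Since $X_1=X_2=0$, we have $l^TWl=c\,(l^T\hat p_1)(l^T\hat p_2)$ for some $c$. At a follower $i$,

$$
\nu^TX_i\nu=c\,[\nu^T(p_1-p_i)]\,[\nu^T(p_2-p_i)].
$$

This form is indefinite unless $c=0$, which proves the case $d=2$.

Condition (2) says $x_i-z_{ij}x_j\in\mathbb C(p_i-p_j)$, and this is preserved by linear maps. For $d>2$, apply the planar case to every coordinate plane.

(b) We use the clique construction of [16]. Replace each vertex $v$ of the 11-dimensional hypercube by a clique $C_v$ of 11 agents. Assign its 11 edges to different agents of the clique. Deleting ten agents leaves every clique nonempty and removes at most ten hypercube edges. Since the hypercube is 11-edge-connected, the resulting graph is 11-connected.

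Choose both leaders in one clique $C_o$. Put $X_i=0$ on $C_o$, and $X_i=J_iW_vJ_i^T$ on $C_v$ for $v\ne o$. The edges inside cliques then satisfy (6). On the remaining edges, we require:

- $l_{ij}^T(W_u-W_v)l_{ij}=0$ for an edge between $C_u$ and $C_v$, where $u,v\neq o$;
- $J_iW_vl_{ij}=0$ for an edge from $i\in C_v$ to $j\in C_o$.

Place the 11 agents adjacent to $C_o$ at distinct points of the unit circle, with their edges to $C_o$ tangent to it. All other agents outside $C_o$ will lie in the open disk. For $W_0=\operatorname{diag}(1,1,-1)$ we have $J_iW_0J_i^T=I_2-p_ip_i^T$. Hence $W_v\equiv W_0$ is a positive semidefinite solution. We now choose the remaining positions so that the required equations are independent.

For a neighbor $v$ of $o$, let $\Lambda_v\subset\mathbb S^3$ be the four-dimensional space defined by its tangency condition. For the other $v\ne o$, let $\Lambda_v=\mathbb S^3$.

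The tangent at $p_i$ has coordinates $l_i=(p_i,-1)$, and its condition reads $Wl_i=\kappa_iW_0l_i$ for some $\kappa_i$. Since $W$ is symmetric and $l_i^TW_0l_k=p_i^Tp_k-1\neq0$ for $i\ne k$, all the $\kappa_i$ involved are equal. Any three of the $l_i$ are independent. Thus the intersection of two of the four-dimensional spaces has dimension two, and that of three or more has dimension one.

For a set $S$ of hypercube vertices avoiding $o$ and containing $a$ neighbors of $o$, condition (7) therefore becomes

$$
e(S)\le6|S|-\max\{6,\,2a+1\}.
$$

If $|S|\ge46$, this follows from $e(S)\le\frac{11}2|S|$ and $a\le11$. If $2\le|S|\le45$, it follows from $a\le|S|$ and the hypercube bound $e(S)\le\frac12|S|\log_2|S|\le3|S|$ [17].

The functionals $W\mapsto l^TWl$, for lines meeting the open disk, span the dual of $\mathbb S^3$. Lemma 4 selects such a line for every hypercube edge not incident to $o$, so that the corresponding equations are independent on $\prod\Lambda_v$. Place the two ends of each edge on its line inside the disk, keeping all points distinct. This is possible because each agent has only one edge leaving its clique. Together with the tangency conditions, the equations are independent on $\prod\mathbb S^3$.

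Every nearby configuration thus has a solution near $W_v\equiv W_0$. At the agents inside the disk, $X_i$ remains positive definite. At the 11 agents adjacent to $C_o$, it is singular with positive trace, and so is positive semidefinite. By Theorem 3, none of these configurations is phase rigid. By [16], an open dense subset of them is unique. ∎

## VI. Conclusions

Uniqueness of the target formation does not ensure that the acceleration-feedback law of [1] survives small delays. For constant, direction-dependent delays on the accelerations, the exact requirement is phase rigidity. In the plane, this property has a convex test, and its almost-everywhere validity has an exact combinatorial description on $(2,3)$-sparse graphs.

Several questions remain open. We have not characterized arbitrary graphs in the plane. We also do not know whether every Laman graph with two leaders is phase rigid almost everywhere when $d\ge3$. Time-varying delays, and delays in the position and velocity measurements, are not covered by our stability theorem.

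## Appendix: Preliminaries on Independence

The first lemma is a consequence of Rado's theorem [18]. That theorem states that finitely many sets of vectors have linearly independent representatives if and only if any $k$ of the sets together span a space of dimension at least $k$.

**Lemma 4.** Assign to each vertex $i$ of a graph a subspace $\Lambda_i$ of a finite-dimensional real space $\mathcal W$. Let $\Phi$ be a set of functionals spanning $\mathcal W^*$. Suppose that, whenever $|S|\ge2$,

$$
e(S)\le\sum_{i\in S}\dim\Lambda_i-\dim\bigcap_{i\in S}\Lambda_i. \tag{7}
$$

Then there are $\phi_{ij}\in\Phi$, one for each edge, such that the functionals $w\mapsto\phi_{ij}(w_i-w_j)$ on $\prod\Lambda_i$ are independent.

*Proof.* For an edge set $F$, the common kernel of all its admissible functionals consists of those $w$ that are constant on each component of $F$. The dimension of their span is therefore the sum of the right side of (7) over these components. This is at least $|F|$, so Rado's theorem applies. ∎

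If $\Phi$ is parametrized polynomially, almost every choice of parameters works, since independence is witnessed by a nonzero minor.

The second lemma is a standard fact about parallel redrawings [12].

**Lemma 5.** For a $(2,3)$-sparse graph in the plane, consider the map from configurations to edge directions. The preimage of a null set is null. The preimage of a nonempty open set is nonempty and open.

*Proof.* Up to row scaling and a rotation at each vertex, the Jacobian of this map is the rigidity matrix. By Laman's theorem [19], it has full row rank almost everywhere. This proves the first claim.

At a generic $p$, the equations $\nu_{ij}^T(q_i-q_j)=0$ are independent and have the solution $q=p$. Cramer's rule extends this solution to a rational function of the edge slopes. Its points are distinct outside a proper algebraic set of slopes. The image of the map is therefore dense, and continuity gives the second claim. ∎
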